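\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\W}{\mathcal W}
\newcommand{\tP}{\widetilde P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\sfp}{\mathsf p}
\newcommand{\sfq}{\mathsf q}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\tr}{tr}

\title[Sharp KL estimates for tamed randomized schemes]
{Third and fourth order KL error estimates for tamed randomized Euler
schemes for SDEs with locally Lipschitz drift, with applications to
non-logconcave sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
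\begin{abstract}
For SDEs with locally Lipschitz drift of super-linear growth, Lytras and
Ntousis bounded the KL error of a tamed Euler scheme with step size
$\lambda$ by $\widetilde O(\lambda^2)$, assuming a locally Lipschitz
Jacobian. For their tamed randomized midpoint scheme, tRLMC, they obtained
a total variation bound and left the KL error open. We bound this error and
show that its order is limited by the taming. After one exponent in the
taming is changed, the KL error of tRLMC is $O(\lambda^3)$ with no
regularity of the Jacobian. It is $\widetilde O(\lambda^4)$ if the
antisymmetric part of the Jacobian is locally Lipschitz, in particular for
gradient drifts. Both exponents are optimal for the scheme, and the
constants are polynomial in the dimension. Under a logarithmic Sobolev
inequality the estimate is uniform in time. The iteration complexity becomes
$\widetilde O(\varepsilon^{-1/4})$ in KL divergence and
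$\widetilde O(\varepsilon^{-1/2})$ in total variation and Wasserstein
distance, with two gradient evaluations per step.
\end{abstract}
\maketitle

\section{Introduction}

We are concerned with the accuracy in law of explicit discretizations of
\begin{equation}
dX_t=-h(X_t)\,dt+\sigma\,dB_t. \tag{SDE}\label{SDE}
\end{equation}
Here $B$ is a Brownian motion in $\R^d$, $\sigma>0$, and the local Lipschitz
constant of $h$ may grow polynomially. The main example is the Langevin
equation, with $h=\nabla u$ and $\sigma=\sqrt{2/\beta}$, which is used to
sample from $\pi_\beta\propto e^{-\beta u}$. For such drifts the moments of
the Euler scheme can diverge \cite{HJK11}. Taming \cite{HJK12} restores
stability by replacing $h$ with a function $h_\lambda$ of linear growth,
where $\lambda$ is the step size.

Let $P$ be the transition kernel of \eqref{SDE} over time $\lambda$. The
main theorem of Lytras and Ntousis \cite[Theorem 1]{LN} states that the
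kernel $\widehat P$ of the tamed Euler scheme kTULA satisfies
\begin{equation}\label{eq:LN}
\KL(\mu\widehat P^N\|\nu P^N)\lesssim
\lambda^{-1}\W_2^2(\mu,\nu)+\bigl((N\lambda)\vee\log N\bigr)\lambda^2,
\end{equation}
provided that the Jacobian of $h$ is also locally Lipschitz with polynomial
modulus. The Euler scheme cannot do better than $\lambda^2$, since for
$h(x)=x$ its mean is already wrong by order $\lambda$. This leads to the
question studied here.
\begin{center}
\emph{Can a tamed scheme of comparable cost have KL error of higher order,\\
without more regularity of the drift?}
\end{center}

\medskip
\textbf{Tamed Euler algorithms.}
Taming was brought to Langevin sampling in \cite{BDMS}, and kTULA was
introduced in \cite{LSZ}. Estimate \eqref{eq:LN} rests on the shifted
composition method of Altschuler and Chewi \cite{AC}. It extends to
super-linear drifts the second order KL bound of \cite{MFWB}. The same order
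is known for an implicit scheme \cite{LLW}.

\medskip
\textbf{Tamed randomized Euler algorithms.}
The randomized midpoint method \cite{SL,HBE} evaluates the drift a second
time, at a uniformly chosen instant of each step. Under super-linear growth,
first order bounds are known in Wasserstein distance \cite{WY,LN} and, for
the tamed version tRLMC, in total variation \cite[Theorem 2]{LN}. A KL bound
requires a comparison of the one-step laws, called cross-regularity. This is
difficult because the natural interpolation of the scheme is not adapted.
For globally Lipschitz gradients the difficulty was avoided in \cite{AC} by
changing the last step, and treated in \cite{Zh} by an anticipative Girsanov
theorem. For tRLMC it is left open in \cite{LN}.

\medskip
\textbf{Our contributions.}
We consider tRLMC with a taming of order $m\ge1$. The case $m=1$ is the
scheme of \cite{LN}, and the cost of a step does not depend on $m$.
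\begin{enumerate}
\item[(i)] \textbf{Cross-regularity.}
Apart from the taming error, the one-step KL error is $O(\lambda^4)$
(Proposition~\ref{prop:one}).
\item[(ii)] \textbf{Third order for locally Lipschitz drift.}
The finite-time KL error is $O(\lambda^2)$ for $m=1$ and $O(\lambda^3)$ for
$m\ge2$, with no logarithm and no continuity of the Jacobian
(Theorem~\ref{thm:three}).
\item[(iii)] \textbf{Fourth order.}
For $m\ge2$ and under the assumptions of \eqref{eq:LN}, the factor
$\lambda^2$ there is replaced by $\lambda^4$. Up to further logarithms, only
the antisymmetric part of the Jacobian needs to be regular, so gradient
drifts require no additional assumption (Theorem~\ref{thm:four}).
\item[(iv)] \textbf{Optimality.}
None of the exponents $2$, $3$, $4$ can be increased in its setting
(Theorem~\ref{thm:lower}). In particular the change of taming is necessary,
and gradient and non-gradient drifts have different worst-case orders.
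\item[(v)] \textbf{Sampling.}
Under a logarithmic Sobolev inequality, KL accuracy $\varepsilon$ is reached
in $\widetilde O(d^{5(\ell+1)/4}\varepsilon^{-1/4})$ steps, where $\ell$ is
the growth exponent in the taming (Corollary~\ref{cor:sampling}). The bound
in \cite{LN} is $\widetilde O(d^{3(\ell+1)/2}\varepsilon^{-1/2})$.
\end{enumerate}

\medskip
\textbf{Organization of the paper.}
Section~\ref{sec:prelim} lists the assumptions, Section~\ref{sec:main}
states the results, and Section~\ref{sec:outline} describes the method.
The proofs are in Appendices~\ref{app:A}--\ref{app:D}.

\section{Preliminaries and Blanket Assumptions}\label{sec:prelim}

\subsection{Notation}
We write $|\cdot|$ for the Euclidean and operator norms,
$|\cdot|_{\rm HS}$ for the Hilbert--Schmidt norm, and $\|\cdot\|_p$ for the
$L^p$ norm of a random variable. The Jacobian $Jh$ of a locally Lipschitz
map exists almost everywhere, and we set it to zero elsewhere. The semigroup
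of \eqref{SDE} is $(P_t)$, with $P=P_\lambda$ and $t_n=n\lambda$. The
$p$-Wasserstein distance is $\W_p$. For $\alpha\ll\alpha'$ with density
$\varphi$, put
\[
\KL(\alpha\|\alpha')=\int\log\varphi\,d\alpha,\qquad
\mathsf R_2(\alpha\|\alpha')=\log\int\varphi\,d\alpha,\qquad
\mathsf D(\alpha\|\alpha')=\int(\log_+\varphi)^2\,d\alpha .
\]
Since $t(\log_+t)^2$ is convex, $\mathsf D$ shares with $\KL$ the properties
of convexity and data processing.

We use two standard inequalities. For vector-valued $\psi$,
\begin{align}
|\alpha(\psi)-\alpha'(\psi)|&\le\KL(\alpha\|\alpha')^{1/2}
\bigl(\|\psi\|_{L^2(\alpha)}+\|\psi\|_{L^2(\alpha')}\bigr),\label{eq:hell}\\
\KL(\alpha\|\alpha'')&\le2\KL(\alpha\|\alpha')
+\mathsf R_2(\alpha'\|\alpha'').\label{eq:tri}
\end{align}
The first follows from Cauchy--Schwarz and the bound
$\mathsf H^2:=\int(\sqrt{d\alpha}-\sqrt{d\alpha'})^2\le\KL$ on the Hellinger
distance. The second follows by taking $\psi=\log(d\alpha'/d\alpha'')$ in
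the variational formula
\begin{equation}\label{eq:DV}
\KL(\alpha\|\alpha')=\sup_\psi\{\alpha(\psi)-\log\alpha'(e^\psi)\}.
\end{equation}

\subsection{Assumptions on the drift}
Throughout, there are $L,a,b>0$ and $\ell,K\ge0$ such that the following
hold for all $x,y\in\R^d$.
\begin{enumerate}
\item[(H1)] \textbf{Polynomial Lipschitz continuity.}
$|h(0)|\le L$ and $|h(x)-h(y)|\le L(1+|x|+|y|)^\ell|x-y|$.
\item[(H2)] \textbf{One-sided Lipschitz continuity.}
$\langle h(x)-h(y),x-y\rangle\ge-K|x-y|^2$.
\item[(H3)] \textbf{Dissipativity.}
$\langle h(x),x\rangle\ge a|x|^2-b$.
\end{enumerate}
The fourth order estimate needs one more condition.
\begin{enumerate}
\item[(H4)] \textbf{Regularity of the curl.}
$Jh-Jh^\top$ agrees almost everywhere with a matrix field $\Omega$ such that
$|\Omega(x)-\Omega(y)|\le L(1+|x|+|y|)^{2\ell+1}|x-y|$.
\end{enumerate}
Gradient drifts satisfy (H4) with $\Omega=0$. We write (H4$^+$) for the
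stronger condition that $h\in C^1$ and $Jh$ itself satisfies this Lipschitz
bound.

For suitable $L$ and $\ell$, assumptions (A1)--(A4) of \cite{LN} imply
(H1)--(H3), and their (A5) implies (H4$^+$). We normalize $\ell$ so that $h$
grows at most like $|x|^{\ell+1}$, which is the growth that the taming
offsets.

\subsection{Sampling and functional inequalities}
For the sampling results only, we assume the following.
\begin{enumerate}
\item[(H5)] \textbf{Logarithmic Sobolev inequality.}
$h=\nabla u$, $\sigma=\sqrt{2/\beta}$, and
$\KL(\alpha\|\pi_\beta)\le(2C_{\rm LSI})^{-1}
\int|\nabla\log\frac{d\alpha}{d\pi_\beta}|^2d\alpha$ for all
$\alpha\ll\pi_\beta$.
\end{enumerate}
By Gross's theorem \cite{Gr}, (H5) implies
\begin{equation}\label{eq:hyper}
\|P_t\psi\|_{L^4(\pi_\beta)}\le\|\psi\|_{L^2(\pi_\beta)}
\qquad\text{for }t\ge t_*:=\frac{\beta\log3}{2C_{\rm LSI}}.
\end{equation}

\section{Tamed schemes and main results}\label{sec:main}

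\subsection{Tamed randomized discretization}
Fix an integer $m\ge1$ and set
\begin{equation}\label{eq:taming}
h_\lambda(x)=ax+\frac{h(x)-ax}
{\bigl(1+(\lambda|x|^{2\ell+2})^m\bigr)^{1/(2m)}} .
\end{equation}
Let $(\tau_n)$ be independent and uniform on $(0,1)$, and independent of
$B$. The scheme is
\begin{equation}\tag{tRLMC}\label{scheme}
\begin{aligned}
Y_n^+&=Y_n-\tau_n\lambda h_\lambda(Y_n)
+\sigma(B_{t_n+\tau_n\lambda}-B_{t_n}),\\
Y_{n+1}&=Y_n-\lambda h_\lambda(Y_n^+)+\sigma(B_{t_{n+1}}-B_{t_n}),
\end{aligned}
\end{equation}
and $\tP$ denotes its kernel. Matching the order of the taming to that of
the integrator is a known device; see \cite{SZ}.

From now on $C,c>0$ and $\lambda_0\in(0,\frac12]$ depend only on
$L,\ell,K,a,b,\sigma,m$, and on a moment exponent when one is present.
They do not depend on $d$. The dimension and the initial law enter through
\[
\varrho(x)=\sqrt d+|x|,\qquad w=\varrho^{2\ell+2},\qquad
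D=\|w\|_{L^{2m+1}(\mu)}.
\]
For example, $D\le Cd^{\ell+1}$ if $\mu$ is standard Gaussian.

\subsection{Finite-time KL error estimates against the underlying SDE}
In the next two theorems $\lambda\le\lambda_0$, $N\ge1$, $T=N\lambda$,
$D<\infty$, and $\nu$ has a finite second moment.

\begin{theorem}[Locally Lipschitz drift]\label{thm:three}
Under \textup{(H1)--(H3)},
\[
\KL(\mu\tP^N\|\nu P^N)\le
\frac{T^{-1}+2K}{\sigma^2}\,\W_2^2(\mu,\nu)
+CT\bigl(D^2\lambda^3+D^{2m+1}\lambda^{2m}\bigr).
\]
\end{theorem}

\begin{theorem}[Fourth order]\label{thm:four}
Under \textup{(H1)--(H4)}, with $\Lambda=\log(e/\lambda)$,
\[
\KL(\mu\tP^N\|\nu P^N)\le
\frac{T^{-1}+2K}{\sigma^2}\,\W_2^2(\mu,\nu)
+C\Lambda^2D^3\bigl(T+\log(2N)\bigr)\lambda^4+CTD^{2m+1}\lambda^{2m}.
\]
Under \textup{(H4$^+$)} the same holds with $\Lambda=1$.
\end{theorem}

Thus for $m=2$, $N\ge3$ and the drifts covered by \eqref{eq:LN}, the
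discretization term is at most $CD^5((N\lambda)\vee\log N)\lambda^4$.
Both theorems start from a one-step estimate. Put
\[
\kappa=\lambda w,\qquad \eta=\lambda^2w+\kappa^{m+1/2}.
\]

\begin{proposition}[Cross-regularity]\label{prop:one}
Assume \textup{(H1)--(H3)}. For $\lambda\le1$, $p\ge2$ and $x,y\in\R^d$,
\[
\KL(\delta_x\tP\|\delta_yP)\le C\eta(x)^2+C\frac{|x-y|^2}{\lambda},
\qquad
\W_p(\delta_x\tP,\delta_xP)\le C\sqrt\lambda\,\eta(x).
\]
\end{proposition}

\begin{theorem}[Optimality of the exponents]\label{thm:lower}
Let $\sigma=1$ and $\ell=0$. There are $T_0\in(0,1]$ and $c>0$ such that,
for all small $\lambda$ and $N=\lfloor T_0/\lambda\rfloor$, the divergence
$\KL(\delta_x\tP^N\|\delta_xP^N)$ is at least
\begin{enumerate}
\item[(a)] $c\lambda^4$, if $d=1$, $h(y)=y$, $a=1$, $x=1$ and $m\ge1$;
\item[(b)] $c\lambda^3$, if $d=2$, $a=\frac12$, $x=0$, $m\ge2$ and
$h(y)=y-\sqrt\lambda\bigl(\cos(y_1/\sqrt\lambda),\sin(y_1/\sqrt\lambda)\bigr)$;
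\item[(c)] $c\lambda^2$, if $d=1$, $h(y)=2y$, $a=1$, $x=1$ and $m=1$.
\end{enumerate}
\end{theorem}

The drift in (b) depends on $\lambda$, but it satisfies (H1)--(H3) with the
fixed constants $L=2$, $K=0$, $a=b=\frac12$. So (b) is a worst-case bound
over the class of Theorem~\ref{thm:three}, and it shows that (H4) cannot be
dropped from Theorem~\ref{thm:four}. We do not claim that the logarithms or
the powers of $d$ are optimal.

\subsection{Sampling specialization}

\begin{corollary}[Uniform-in-time guarantee]\label{cor:sampling}
Assume \textup{(H1)--(H3)} and \textup{(H5)}. Let $m=2$,
$\lambda\le\lambda_0$ and $n_*=\lceil t_*/\lambda\rceil$. For all
$N\ge n_*$,
\[
\KL(\mu\tP^N\|\pi_\beta)\le2^{-\lfloor N/n_*\rfloor}\KL(\mu\|\pi_\beta)
+C(1+t_*)D^5\lambda^4\log^3(e/\lambda).
\]
Hence, for fixed $t_*$ and finite $\KL(\mu\|\pi_\beta)$, accuracy
$\varepsilon$ is reached after $\widetilde O(D^{5/4}\varepsilon^{-1/4})$
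steps in KL divergence, and after $\widetilde O(D^{5/4}\varepsilon^{-1/2})$
steps in total variation or $\W_2$.
\end{corollary}

\subsection{Comparison with related literature}

\noindent\emph{Comparison in KL divergence.}
The bounds in \cite{LN,MFWB,LLW} are of second order. For gradient drifts,
Theorem~\ref{thm:four} doubles this order and needs no continuity of the
Hessian. For the unchanged scheme ($m=1$), Theorem~\ref{thm:three} and
Pinsker's inequality recover \cite[Theorem 2]{LN} without its logarithm.
Our coefficient of $\W_2^2$ stays bounded as $\lambda\to0$ with $T$ fixed.
This last feature comes from the classical Harnack inequality and is already
present in \cite{AC}.

\medskip
\noindent\emph{Comparison in Wasserstein distance.}
Under super-linear growth, \cite{WY,LN} give complexity
$\widetilde O(\varepsilon^{-1})$. The schemes of order $3/2$ in \cite{SZ,YW}
give $\widetilde O(\varepsilon^{-2/3})$ under assumptions on higher
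derivatives of $u$. Corollary~\ref{cor:sampling} gives
$\widetilde O(\varepsilon^{-1/2})$ without such assumptions.

\medskip
\noindent\emph{Comparison for randomized schemes.}
That a randomized integrator can be more accurate in law than pathwise was
shown for the Poisson midpoint method, with globally Lipschitz gradients,
in \cite{KN,SN}. The dimension dependence of midpoint methods, including
lower bounds for Gaussian targets, is studied in \cite{CCLZ}. We know of no
earlier fourth order KL bound for the randomized midpoint method at this
regularity.

Algorithms based on rejection can remove the discretization bias, or reduce
it at polylogarithmic cost \cite{BJL,CCDR}. Our subject is the error of an
explicit scheme with fixed step and fixed cost, and we make no claim of
optimal query complexity among all algorithms.

\section{Proof outline and technical innovations}\label{sec:outline}

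\subsection{The one-step laws agree to first order}
After rescaling, a step of the diffusion is the value at time one of
$dZ=f(s,Z)\,ds+dW$, where $f$ has local Lipschitz constant $O(\lambda)$.
Up to taming, a step of the scheme is $W_1+f(\tau,W_\tau)$. Relative to the
Gaussian, both densities equal $1+\E[\int f\cdot dW\mid W_1]$ plus a
remainder. Two Gaussian integrations by parts, arranged so that $f$ is
differentiated only once, bound the remainder for the scheme by
$\lambda^2(1-\tau)^{-1/2}$, which is integrable in $\tau$. This gives
Proposition~\ref{prop:one}, and the chain rule gives
Theorem~\ref{thm:three}.

\subsection{The local bias averages out}
To gain another order, we realize the scheme as the diffusion with a jump of
size $\lambda^{5/2}$ at each grid time. This uses an optimal coupling; as in
\cite{SN}, the synchronous one is too costly. Under (H4$^+$) the jumps have
conditional mean $O(\lambda^3)$. Under (H4) the mean can be as large as the
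jump itself. Its leading part, however, is a sum of finite differences and a
gradient, and these average out along the chain.

\subsection{The auxiliary interpolating process}
Following the principle of shifted composition \cite{ATW,AC}, we turn the
jumps into an additional drift and apply Girsanov's theorem. We spread each
jump over a deterministic time window. The additional drift is then governed
by sums of consecutive jumps, so the cancellation between steps is retained.

\appendix

\section{Drift Properties and Moment Estimates}\label{app:A}

\begin{lemma}\label{lem:tame}
For $\lambda\le1$, the map $h_\lambda$ is Lipschitz,
$\langle h_\lambda(x),x\rangle\ge a|x|^2-b$, and
\begin{gather*}
|h_\lambda(x)|\le C\min\{(1+|x|)^{\ell+1},\,|x|+\lambda^{-1/2}\},\qquad
|Jh_\lambda(x)|\le C\min\{(1+|x|)^\ell,\,\lambda^{-1/2}\},\\
|h(x)-h_\lambda(x)|\le C\lambda^mw(x)^{m+1/2}.
\end{gather*}
\end{lemma}

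\begin{proof}
Write $h_\lambda=ax+\phi\,(h-ax)$ with $\phi=(1+s^m)^{-1/(2m)}$ and
$s=\lambda|x|^{2\ell+2}$. Dissipativity follows from $0<\phi\le1$. We have
\[
\phi\,(1+|x|)^{\ell+1}\le C\lambda^{-1/2},\qquad 1-\phi\le s^m,\qquad
|\nabla\phi|=\frac{(\ell+1)\phi}{|x|}\frac{s^m}{1+s^m}
\le\frac{C\phi}{1+|x|}.
\]
Combine these with $|h(x)-ax|\le C(1+|x|)^{\ell+1}$ and
$|Jh(x)|\le C(1+|x|)^\ell$.
\end{proof}

The upper bounds use $h_\lambda$ only through Lemma~\ref{lem:tame}. That
lemma and (H1)--(H4) are preserved, up to constants, by the change of
variables $x\mapsto x/\sigma$. \emph{We therefore take $\sigma=1$ in the
proofs of Proposition~\ref{prop:one} and
Theorems~\ref{thm:three}--\ref{thm:four}.} The inequalities of Burkholder
and Burkholder--Davis--Gundy (BDG) are used in their Hilbert space form,
whose constants do not depend on $d$.

\begin{lemma}\label{lem:mom}
For $p\ge1$ we have $\sup_tP_t\varrho^p\le C\varrho^p$. If $\lambda$ is
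below a threshold depending on $p$ but not on $d$, then also
$\sup_n\tP^n\varrho^p\le C\varrho^p$.
\end{lemma}

\begin{proof}
We may take $p\ge2$. By (H3) and Young's inequality, the generator applied
to $|x|^p$ is at most $-a|x|^p+Cd^{p/2}$. This gives non-explosion and the
first claim.

For $Y_0=x$, write $\Delta=Y_1-x=-\lambda h_\lambda(x)+B_\lambda-\lambda\Xi$
with $\Xi=h_\lambda(Y_0^+)-h_\lambda(x)$. Lemma~\ref{lem:tame} gives
$\|\Xi\|_p\le C(\sqrt\lambda|x|+\sqrt d)$,
$\|\Delta\|_p\le C(\lambda|x|+\sqrt{\lambda d})$, and
\[
\E\langle x,\Delta\rangle\le-\lambda(a|x|^2-b)
+C\lambda|x|(\sqrt\lambda|x|+\sqrt d).
\]
Insert these bounds in
$|x+\Delta|^p\le|x|^p+p|x|^{p-2}\langle x,\Delta\rangle
+C(|x|^{p-2}|\Delta|^2+|\Delta|^p)$. For small $\lambda$, Young's inequality
yields $\E|Y_1|^p\le(1-a\lambda)|x|^p+C\lambda d^{p/2}$. Now iterate.
\end{proof}

The second claim is needed for finitely many $p$, determined by $\ell$ and
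$m$. This fixes $\lambda_0$.

\section{Local Error Tools and Regularity}\label{app:B}

\subsection{Consequences of Girsanov's theorem}

\begin{lemma}\label{lem:gir}
Let $f$ be continuous and locally Lipschitz in space, and suppose that
$dZ=f(s,Z)\,ds+dW$ does not explode. Let $Z'$ have the same starting point
and the additional progressively measurable drift $v$, with
$S=\int_0^t|v|^2ds<\infty$ almost surely. Then $\Law Z_t'\ll\Law Z_t$ and
\[
\KL(\Law Z_t'\|\Law Z_t)\le\tfrac12\E S,\qquad
\mathsf D(\Law Z_t'\|\Law Z_t)\le2\E S+\tfrac12\E S^2 .
\]
\end{lemma}

\begin{proof}
If $S$ is bounded, $Z'$ has the law of $Z$ under the measure $\mathbb Q$
given by $\log(d\mathbb P/d\mathbb Q)=\int v\cdot dW+S/2$. Data processing
gives the claims. In general, switch $v$ off when $\int|v|^2$ reaches $n$.
The resulting laws converge in total variation as $n\to\infty$, and both
divergences are lower semicontinuous.
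\end{proof}

In particular $\delta_xP_t$ has a Lebesgue density. The next lemma records
the Harnack inequality \cite{ATW,Wa11} and a form of the shift Harnack
inequality \cite{Wa14}.

\begin{lemma}\label{lem:harnack}
Let $X$ solve \eqref{SDE} from $x$, and let $y,\zeta\in\R^d$. Then
\begin{align}
\mathsf R_2(\delta_xP_t\|\delta_yP_t)&\le(t^{-1}+2K)|x-y|^2,
&&t>0,\label{eq:harnack}\\
\KL(\Law(X_t+\zeta)\|\Law X_t)^{1/2}
&\le C|\zeta|\bigl(t^{-1/2}+(\varrho(x)+|\zeta|)^\ell\bigr),
&&0<t\le1.\label{eq:shift}
\end{align}
\end{lemma}

\begin{proof}
Put $k=(\int_0^te^{-2Ks}ds)^{-1}\le t^{-1}+2K$. To the solution from $y$,
add a drift of size $ke^{-Ks}|x-y|$ directed toward $X$, until the two
meet. By (H2) they meet by time $t$, and $S\le k|x-y|^2$. With $\mathbb Q$
as above, $\E[d\mathbb P/d\mathbb Q]\le e^{k|x-y|^2}$, which gives
\eqref{eq:harnack}.

For \eqref{eq:shift}, apply Lemma~\ref{lem:gir} to $X_s+s\zeta/t$. Its
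additional drift is $\zeta/t+h(X_s+s\zeta/t)-h(X_s)$, which is bounded in
$L^2$ by (H1) and Lemma~\ref{lem:mom}.
\end{proof}

\subsection{Comparison of the one-step densities}

\begin{lemma}\label{lem:gauss}
For each $p\ge2$ there are $c,C>0$, depending only on $p$, with the
following property. Let $f,g:[0,1]\times\R^d\to\R^d$ be continuous and
$\epsilon$-Lipschitz in space, with
\[
|g(s,0)|\le\epsilon\sqrt{ds},\qquad |f-g|\le\delta,\qquad
\epsilon d+\delta\le c .
\]
Let $dZ=f(s,Z)\,ds+dW$ with $Z_0=0$. Let $V=W_1+g(\tau,W_\tau)$, where
$\tau$ is uniform on $(0,1)$ and independent of $W$. Then
$\varphi=d\Law V/d\Law Z_1$ satisfies
\[
\|\varphi(Z_1)-1\|_p+\W_p(\Law V,\Law Z_1)\le C(\epsilon^2d+\delta).
\]
\end{lemma}

\begin{proof}
Each estimate below holds for any fixed exponent $q\ge2$ once $c$ is small
in terms of $q$. Finitely many exponents are used. Let $\sfp$ and $\sfq$ be
the densities of $Z_1$ and $V$ with respect to the standard Gaussian
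measure $\gamma$.

\emph{Step 1: the diffusion.}
Put $f_s=f(s,W_s)$, and let $\mathsf Z$ be the stochastic exponential of
$\int f_s\cdot dW_s$. Then $\sfp(W_1)=\E[\mathsf Z_1\mid W_1]$ and
$|f_s|\le\delta+\epsilon(\sqrt d+|W_s|)$. For $k=\pm q$, Cauchy--Schwarz
gives
\[
\E\mathsf Z_s^k\le
\Bigl(\E\exp\Bigl((2k^2-k)\int_0^1|f_r|^2dr\Bigr)\Bigr)^{1/2}\le C.
\]
The last step uses Jensen's inequality in $r$ and
$\E e^{\theta|W_1|^2}=(1-2\theta)^{-d/2}$. By BDG,
$\|\mathsf Z_s-1\|_q\le C(\delta+\epsilon\sqrt d)$. Applying BDG again, to
$\int(\mathsf Z_s-1)f_s\cdot dW_s$ and to
$\int(f_s-g(s,W_s))\cdot dW_s$, and conditioning on $W_1$, we obtain
\begin{equation}\label{eq:p}
\|\sfp^{\pm1}\|_{L^q(\gamma)}\le C,\qquad
\|\sfp-1-\mathsf l\|_{L^q(\gamma)}\le C(\epsilon^2d+\delta),
\end{equation}
where $\mathsf l(W_1)=\E[\int_0^1g(s,W_s)\cdot dW_s\mid W_1]$.

\emph{Step 2: a priori bounds for the scheme.}
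For $t\in(0,1)$ and $\theta\in[0,1]$, let $\sfq_{t,\theta}$ be the density
of $V^{t,\theta}=W_1+\theta g(t,W_t)$. The map
$\Phi(z)=z+\theta t^{-1/2}g(t,\sqrt t\,z)$ is a bi-Lipschitz bijection with
$|J\Phi-I|\le\epsilon$ almost everywhere and
$|\Phi(z)-z|\le\epsilon(\sqrt d+|z|)$. The density $\rho$ of the image of
$\gamma$ under $\Phi$ satisfies
\[
\log\rho(\Phi(z))=\tfrac12(|\Phi(z)|^2-|z|^2)-\log|\det J\Phi(z)|.
\]
Thus $|\log\rho(y)|\le C\epsilon(d+|y|^2)$. Since
$\sfq_{t,\theta}(W_1)=\E[\rho(W_t/\sqrt t)\mid W_1]$ and
$\sfq=\int_0^1\sfq_{t,1}\,dt$, Jensen's inequality gives
\begin{equation}\label{eq:q}
\|\sfq_{t,\theta}^{\pm1}\|_{L^q(\gamma)}
+\|\sfq^{\pm1}\|_{L^q(\gamma)}\le C .
\end{equation}

\emph{Step 3: expansion for the scheme.}
Fix $t$ and $\psi\in C_c^\infty$. Write $A=W_t$, $\xi=W_1-W_t$, $G=g(t,A)$
and $J=Jg(t,A)$. Regard $\Psi=\psi(A+\xi+\theta G)$ as a function of the
independent Gaussian vectors $A$ and $\xi$. Since
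$\nabla_\xi\Psi=\nabla\psi$ and $\nabla_A\Psi=(I+\theta J)^\top\nabla\psi$,
there are two expressions for the derivative in $\theta$:
\[
\partial_\theta\Psi
=\nabla_A\Psi\cdot tG+\nabla_\xi\Psi\cdot\bigl((1-t)G-\theta tJG\bigr)
=\nabla_\xi\Psi\cdot G .
\]
Gaussian integration by parts with the first gives
$\partial_\theta\E\Psi=\E[\Psi(H_1+\theta H_2)]$. With the second it gives
$\partial_\theta\E[\Psi H_1]=\E[\Psi H_3]$. Here
\[
H_1=G\cdot(A+\xi)-t\tr J,\qquad
H_2=-\frac{t\,(JG)\cdot\xi}{1-t},\qquad
H_3=\frac{H_1\,G\cdot\xi}{1-t}-|G|^2 .
\]
No derivative of $J$ occurs, because $J$ does not depend on $\xi$.
Integrating in $\theta$,
\begin{equation}\label{eq:exp}
\E\psi(V^{t,1})=\E[\psi(W_1)(1+H_1)]
+\int_0^1\E\bigl[\psi(V^{t,\theta})(\theta H_2+(1-\theta)H_3)\bigr]d\theta .
\end{equation}

Meyer's inequality \cite[Section 1.5]{Nu} states that, for a Lipschitz
vector field $U$,
\[
\|z\cdot U-\operatorname{div}U\|_{L^q(\gamma)}
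\le C_q\bigl\||U|+|JU|_{\rm HS}\bigr\|_{L^q(\gamma)},
\]
with $C_q$ independent of $d$. Taking $U(z)=\sqrt t\,g(t,\sqrt t\,z)$ gives
$\|G\cdot A-t\tr J\|_q\le C\epsilon\sqrt d$. Also
$\|G\|_q\le C\epsilon\sqrt d$. Given $A$, the variables $G\cdot\xi$ and
$(JG)\cdot\xi$ are centered Gaussians, with variances $(1-t)|G|^2$ and at
most $(1-t)\epsilon^2|G|^2$. Hence
\[
\|H_1\|_q\le C\epsilon\sqrt d,\qquad
\|H_2\|_q+\|H_3\|_q\le C\epsilon^2d\,(1-t)^{-1/2}.
\]

Let primes denote conjugate exponents. Since $(2q)'<q'$, H\"older's
inequality and \eqref{eq:q} give
$\|\psi(V^{t,\theta})\|_{(2q)'}\le C\|\psi\|_{L^{q'}(\gamma)}$. The last
term of \eqref{eq:exp} is therefore at most
$C\epsilon^2d(1-t)^{-1/2}\|\psi\|_{L^{q'}(\gamma)}$ in absolute value. For
the linear term, the Clark--Ocone formula and It\^o's isometry give
\[
\int_0^1\E[\psi(W_1)H_1]\,dt
=\int_0^1\E[\nabla\psi(W_1)\cdot g(t,W_t)]\,dt=\gamma(\psi\,\mathsf l).
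\]
Integrate \eqref{eq:exp} in $t$. By duality,
$\|\sfq-1-\mathsf l\|_{L^q(\gamma)}\le C\epsilon^2d$. Since
$\varphi=\sfq/\sfp$, this and \eqref{eq:p}--\eqref{eq:q} imply, by H\"older's
inequality,
\begin{equation}\label{eq:phi}
\|\varphi(Z_1)-1\|_q\le C(\epsilon^2d+\delta),\qquad
\|\varphi(Z_1)^{\pm1}\|_q\le C .
\end{equation}

\emph{Step 4: the coupling.}
In the Brownian filtration, write the positive martingale
$M_s=\E[\varphi(Z_1)\mid\cF_s]$ as $dM=Mv\cdot dW$. Under $M_1\mathbb P$,
the process $W'=W-\int v\,ds$ is a Brownian motion and $Z_1$ has the law of
$V$. Let $Z'$ solve the equation of $Z$ driven by $W'$. By Gr\"onwall's
lemma,
\[
|Z_1-Z_1'|\le e^\epsilon\int_0^1|v|\,ds
\le e^\epsilon\langle M\rangle_1^{1/2}\sup_sM_s^{-1}.
\]
By BDG and \eqref{eq:phi},
$\|\langle M\rangle_1^{1/2}\|_q\le C(\epsilon^2d+\delta)$. By Doob's
inequality and $M_s^{-1}\le\E[M_1^{-1}\mid\cF_s]$, we have
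$\|\sup_sM_s^{-1}\|_q\le C$. H\"older's inequality now bounds
$\E[M_1|Z_1-Z_1'|^p]^{1/p}$ as claimed.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:one}}
By \eqref{eq:tri} and \eqref{eq:harnack} we may take $y=x$. All weights are
evaluated at $x$. Put
$\mathsf y(s,z)=x-\lambda sh_\lambda(x)+\sqrt\lambda z$ and
\[
f_0=\sqrt\lambda\,\bigl(h_\lambda(x)-h\circ\mathsf y\bigr),\qquad
g_0=\sqrt\lambda\,\bigl(h_\lambda(x)-h_\lambda\circ\mathsf y\bigr).
\]
Define $Z^0,V^0$ from $f_0,g_0$ as in Lemma~\ref{lem:gauss}. Then
$\mathsf y(1,Z_1^0)\sim\delta_xP$ and $\mathsf y(1,V^0)\sim\delta_x\tP$. We
must show that $\KL(\Law V^0\|\Law Z_1^0)\le C\eta^2$ and
$\W_p(\Law V^0,\Law Z_1^0)\le C\eta$.

\emph{Step 1: a rough bound.}
By Lemma~\ref{lem:tame}, $g_0$ is $C\sqrt\lambda$-Lipschitz in space and
$|g_0(s,0)|\le C\sqrt\lambda\varrho$. Together with Lemma~\ref{lem:mom} and
$\lambda\varrho^2\le\kappa$, this gives, for every $q$,
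\begin{equation}\label{eq:roughW}
\|V^0-W_1\|_q+\|Z_1^0-W_1\|_q\le C\sqrt\kappa .
\end{equation}
Condition on $\tau=t$. By the Clark--Ocone formula,
$g_0(t,W_t)=\bar g+\int_0^t\Gamma_r\,dW_r$, with $|\bar g|$ and
$|\Gamma_r|_{\rm HS}$ at most $C\sqrt\lambda\varrho$. Define the adapted
processes
\[
\mathsf a_s=\bar g+\int_0^{s\wedge t}\frac{\Gamma_r}{1-r}\,dW_r,\qquad
\widehat Z_s=W_s+\int_0^s\mathsf a_r\,dr
=W_s+s\bar g+\int_0^{s\wedge t}\frac{s-r}{1-r}\Gamma_r\,dW_r .
\]
Then $\widehat Z_1=V^0$. By BDG,
$\|\mathsf a_s\|_4^2\le C\kappa/(1-s\wedge t)$ and
$\|\mathsf y(s,\widehat Z_s)\|_q\le C\varrho$. The latter gives
$\|f_0(s,\widehat Z_s)\|_4^2\le C\kappa$. Hence
\[
\Bigl\|\int_0^1|\mathsf a_s-f_0(s,\widehat Z_s)|^2ds\Bigr\|_2
\le C\kappa\Bigl(1+\log\frac1{1-t}\Bigr).
\]
The right side is square integrable in $t$. Lemma~\ref{lem:gir} and
convexity give
\begin{equation}\label{eq:roughKL}
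\KL(\Law V^0\|\Law Z_1^0)\le C\kappa,\qquad
\mathsf D(\Law V^0\|\Law Z_1^0)\le C(\kappa+\kappa^2).
\end{equation}
If $\kappa$ exceeds a fixed positive constant, then
$\sqrt\kappa\le C\eta$ and we are done. So assume that $\kappa$ is small.
Then $\lambda^2\le\eta\le1$.

\emph{Step 2: localization.}
Let $\Pi$ be the projection onto the centered ball of radius
$\varrho/\sqrt\lambda$. Set $f(s,z)=f_0(s,\Pi z)$ and
$g(s,z)=g_0(s,\Pi z)$. We have $|\mathsf y(s,\Pi z)|\le C\varrho$ and
$|g(s,0)|\le C\lambda\varrho^\ell s\sqrt\kappa$. By Lemma~\ref{lem:tame},
the hypotheses of Lemma~\ref{lem:gauss} hold with
\[
\epsilon=C\lambda\varrho^\ell,\qquad \delta=C\kappa^{m+1/2},\qquad
\epsilon d\le C\kappa,\qquad \epsilon^2d+\delta\le C\eta .
\]
We apply that lemma with exponent $p\vee4$, and use its notation $Z,V$.

By Gr\"onwall's lemma, $\sup_s(|W_s|+|Z_s|)$ has $L^q$ norm at most
$C\sqrt d$ for every $q$. Unless this supremum reaches
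$\varrho/\sqrt\lambda\ge\sqrt{d/\lambda}$, we have $(V,Z)=(V^0,Z^0)$. The
exceptional event thus has probability at most
$C\lambda^{q/2}\le C\eta^{q/4}$ for every $q$. Since \eqref{eq:roughW} also
holds for $V$ and $Z$, H\"older's inequality gives
$\|V-V^0\|_p+\|Z_1-Z_1^0\|_p\le C\eta$. This proves the Wasserstein bound.

\emph{Step 3: the KL bound.}
Let $\alpha_0,\alpha,\alpha_0',\alpha'$ be the laws of $V^0,V,Z_1^0,Z_1$.
The pairs $(\alpha_0,\alpha)$ and $(\alpha_0',\alpha')$ are within $C\eta^4$
in total variation, and
$\mathsf H(\alpha,\alpha')\le\|\varphi(Z_1)-1\|_2$. Hence
$\mathsf H(\alpha_0,\alpha_0')\le C\eta$.

Let $E=\{d\alpha_0/d\alpha_0'>4\}$. Since
$\alpha(\varphi>2)\le2\|\varphi(Z_1)-1\|_4^4\le C\eta^4$,
\[
\alpha_0(E)\le\alpha(E)+C\eta^4\le2\alpha'(E)+C\eta^4
\le2\alpha_0'(E)+C\eta^4\le\tfrac12\alpha_0(E)+C\eta^4 .
\]
So $\alpha_0(E)\le C\eta^4$. The function $r\log r-r+1$ is at most
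$C(\sqrt r-1)^2$ on $[0,4]$ and at most $r\log r$ for $r>4$. By
Cauchy--Schwarz and \eqref{eq:roughKL},
\[
\KL(\alpha_0\|\alpha_0')\le C\mathsf H(\alpha_0,\alpha_0')^2
+\alpha_0(E)^{1/2}\,\mathsf D(\alpha_0\|\alpha_0')^{1/2}\le C\eta^2 .
\]
This completes the proof. \qed

\medskip
The chain rule for relative entropy, Proposition~\ref{prop:one} and
Lemma~\ref{lem:mom} now give
\begin{equation}\label{eq:chain}
\KL(\delta_x\tP^n\|\delta_xP^n)\le C\sum_{j<n}\tP^j(\eta^2)(x)
\le Cn\,\eta(x)^2 .
\end{equation}

\section{Auxiliary Results for the Main Theorems}\label{app:C}

Let $\cE(x)=\E[Y_1-X_\lambda]$ be the bias of one step from $x$. Define
\[
\cR=\lambda^2w^{3/2}+\lambda^mw^{m+1/2},\qquad
F(x)=\int_0^\lambda\!\!\int_0^s
\E\bigl[Jh(x+B_s)\bigl(h(x+B_r)-h(x)\bigr)\bigr]dr\,ds .
\]
Note that $\eta\le\cR$ and
$\sqrt\lambda\,\eta\le\lambda^{5/2}w+\lambda\cR$.

\subsection{The weak local error}

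\begin{lemma}\label{lem:bias}
Under \textup{(H1)--(H3)}, $|F|\le C\lambda^{5/2}w$ and
$|\cE+F|\le C\lambda\cR$. Under \textup{(H4$^+$)}, also
$|\cE|\le C\lambda\cR$.
\end{lemma}

\begin{proof}
The bound on $F$ follows from (H1). Averaging over $\tau_0$,
\[
\cE(x)=\int_0^\lambda
\E\bigl[h(X_s)-h_\lambda(x-sh_\lambda(x)+B_s)\bigr]ds .
\]
If $\kappa(x)\ge1$, then $|\cE|\le C\lambda w^{1/2}\le C\lambda\cR$ and
$|F|\le C\lambda^3w^{3/2}$, which suffices.

Let $\kappa(x)\le1$, and put $X_r'=x-rh(x)+B_r$ and $X_r''=x+B_r$. By
Lemma~\ref{lem:tame}, replacing the $h_\lambda$ term above by $h(X_s')$
changes $\cE$ by at most $C\lambda^{m+1}w^{m+1/2}$. For $r\le\lambda$, the
variables $X_r,X_r',X_r''$ have $L^q$ norms at most $C\varrho$, and
\[
\|X_r-X_r''\|_q\le C\lambda\varrho^{\ell+1},\quad
\|h(X_r)-h(x)\|_q\le C\sqrt\lambda\varrho^{\ell+1},\quad
\|X_r-X_r'\|_q\le C\lambda^{3/2}\varrho^{\ell+1}.
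\]
Let $A_t(y)=\E Jh(y+B_t)$ for $t\le1$. Then
$|A_t(y)|\le C\varrho(y)^\ell$. Its derivative in a unit direction $\zeta$
is $t^{-1}\E[Jh(y+B_t)\,\zeta\cdot B_t]$, of norm at most
$C\varrho(y)^\ell t^{-1/2}$. It\^o's formula for
$(r,y)\mapsto\E h(y+B_{s-r})$, along $X$ and along $X'$, gives
\[
\E[h(X_s)-h(X_s')]
=-\int_0^s\E\bigl[A_{s-r}(X_r)h(X_r)-A_{s-r}(X_r')h(x)\bigr]dr .
\]
With $A=A_{s-r}$, the bracket equals
\begin{align*}
&A(X_r'')\bigl(h(X_r'')-h(x)\bigr)+\bigl(A(X_r)-A(X_r')\bigr)h(x)\\
&\quad+\bigl(A(X_r)-A(X_r'')\bigr)\bigl(h(X_r)-h(x)\bigr)
+A(X_r'')\bigl(h(X_r)-h(X_r'')\bigr).
\end{align*}
The expectation of the first term integrates to $F(x)$. Each of the others
has $L^1$ norm at most $C\varrho^{3\ell+2}\lambda^{3/2}(s-r)^{-1/2}$, and so
contributes at most $C\lambda^3w^{3/2}$.

Under (H4$^+$), write the integrand of $F$ as
\[
\E\bigl[(Jh(x+B_s)-Jh(x))(h(x+B_r)-h(x))\bigr]
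+Jh(x)\,\E\bigl[h(x+B_r)-h(x)-Jh(x)B_r\bigr].
\]
Both terms are at most $C\lambda d\varrho^{3\ell+1}$, so
$|F|\le C\lambda^3w^{3/2}$.
\end{proof}

\subsection{Averaging of the weak error}
Set $\iota=0$ if (H4$^+$) is assumed, and $\iota=1$ if only (H4) is assumed.

\begin{lemma}\label{lem:avg}
For integers $0\le k\le1/\lambda$,
\[
|\tP^k\cE|\le C\bigl(\iota\,\lambda^{5/2}w\,(k+1)^{-1/2}+\lambda\cR\bigr).
\]
\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:mom} and \ref{lem:bias}, it remains to bound
$\tP^kF(x)$ when $\iota=1$, $k\ge1$ and $\kappa(x)\le1$. By
\eqref{eq:hell} and \eqref{eq:chain},
\[
|\tP^kF-P^kF|(x)\le C\sqrt k\,\eta\,\lambda^{5/2}w
\le C\lambda\kappa\eta\le C\lambda\cR .
\]
It therefore suffices to prove that, for $0<t\le1$,
\begin{equation}\label{eq:PF}
|P_tF|\le C\lambda^3\bigl(wt^{-1/2}+w^{3/2}\bigr).
\end{equation}

Let $X\sim\delta_xP_t$. For $\omega,\zeta\in\R^d$ define
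\[
\Theta_\omega(y)=Jh(y)\bigl(h(y)-h(y-\omega)\bigr),\qquad
I(\omega,\zeta)=\E\,\Theta_\omega(X+\zeta).
\]
Then
\begin{equation}\label{eq:FI}
P_tF(x)=\int_0^\lambda\!\!\int_0^s
\E\bigl[I(B_s,B_s)-I(B_s-B_r,B_s)\bigr]dr\,ds .
\end{equation}
Put $\bar\varrho=\varrho(x)+|\omega|+|\zeta|$ and
$Q=\bar\varrho^{\,2\ell}t^{-1/2}+\bar\varrho^{\,3\ell+1}$. Since
$|\Theta_\omega(y)|\le C|\omega|(\varrho(y)+|\omega|)^{2\ell}$,
inequalities \eqref{eq:hell} and \eqref{eq:shift} give
\begin{equation}\label{eq:I1}
|I(\omega,\zeta)-I(\omega,0)|\le C|\omega||\zeta|Q .
\end{equation}

Let $\Delta(y)=h(y+\omega)-h(y)$. For almost every $y$,
\[
\Theta_\omega(y+\omega)+\Theta_{-\omega}(y)=J\Delta(y)\,\Delta(y)
=\tfrac12\nabla|\Delta|^2(y)
+\bigl(\Omega(y+\omega)-\Omega(y)\bigr)\Delta(y).
\]
As $X$ has a density, we may evaluate at $y=X$ and take expectations. By
(H4), the last term contributes at most
$C|\omega|^2\bar\varrho^{\,3\ell+1}$. For the gradient term, note that
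$|\Delta(y)|^2\le C|\omega|^2(\varrho(y)+|\omega|)^{2\ell}$. Apply
\eqref{eq:hell} and \eqref{eq:shift} to a difference quotient of
$|\Delta|^2$ in any unit direction, and let the increment tend to zero. By
dominated convergence, $|\E\nabla|\Delta|^2(X)|\le C|\omega|^2Q$. Together
with \eqref{eq:I1} for $\zeta=\omega$, this yields
\begin{equation}\label{eq:I2}
|I(\omega,0)+I(-\omega,0)|\le C|\omega|^2Q .
\end{equation}

Finally take $\zeta=B_s$, and $\omega=B_s$ or $\omega=B_s-B_r$. The law of
$\omega$ is symmetric, so \eqref{eq:I1} and \eqref{eq:I2} give
\[
|\E I(\omega,\zeta)|
\le C\lambda d\bigl(\varrho^{2\ell}t^{-1/2}+\varrho^{3\ell+1}\bigr).
\]
Since $d\le\varrho^2$, substitution in \eqref{eq:FI} proves \eqref{eq:PF}.
\end{proof}

\subsection{The scheme as a diffusion with small jumps}
Fix $p=2\ell+2$ and a starting point $x$. Choose $\W_p$-optimal couplings of
$\delta_yP$ and $\delta_y\tP$ measurably in $y$
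\cite[Corollary 5.22]{Vi}. We construct a process $\widehat X$ with
$\widehat X_0=x$.

On $[t_n,t_{n+1})$, it solves \eqref{SDE} driven by $B$. At time $t_{n+1}$,
its new value is drawn, with independent randomness, from the coupling at
$y=\widehat X_{t_n}$ conditioned on the first coordinate being
$\widehat X_{t_{n+1}-}$. Let $(\cF_t)$ be the filtration generated by $B$
and $\widehat X$. In this filtration $B$ is a Brownian motion, and
$(\widehat X_{t_n})$ is a Markov chain with kernel $\tP$.

By Proposition~\ref{prop:one} and Lemma~\ref{lem:mom}, the jumps
$\chi_n=\widehat X_{t_n}-\widehat X_{t_n-}$ satisfy
\begin{equation}\label{eq:jumps}
\|\chi_n\|_p\le C\sqrt\lambda\,\eta(x),\qquad
\E[\chi_{i+k+1}\mid\cF_{t_i}]=\tP^k\cE(\widehat X_{t_i}).
\end{equation}

\begin{lemma}\label{lem:sum}
Any sum $\Sigma$ of $n\le1/\lambda$ consecutive jumps satisfies
\[
\|\Sigma\|_p\le C\bigl(\Lambda\lambda^{5/2}w(x)\sqrt n
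+\lambda\cR(x)\,n\bigr).
\]
\end{lemma}

\begin{proof}
We use the dyadic martingale decomposition familiar from \cite{PUW,Le}.
Put $a_1=\lambda^{5/2}w(x)$ and $a_2=\lambda\cR(x)$. For a block
$I=\{i+1,\dots,i+k\}$ with $k\le n$, let
$\Sigma_I=\E[\sum_{l\in I}\chi_l\mid\cF_{t_i}]$. By \eqref{eq:jumps} and
Lemmas~\ref{lem:avg} and \ref{lem:mom},
\begin{equation}\label{eq:block}
\|\Sigma_I\|_p\le C(\iota a_1\sqrt k+a_2k).
\end{equation}
Let $j_*=\lceil\log_2n\rceil$. For $0\le j\le j_*$, cut the $n$ indices into
consecutive blocks of length $2^j$, the last one possibly shorter. Let
$\Sigma^j$ be the sum of $\Sigma_I$ over these blocks.

The difference $\Sigma-\Sigma^0$ is a sum of $n$ martingale differences. By
Burkholder's inequality and \eqref{eq:jumps}, its norm is at most
$C\sqrt n(a_1+a_2)$. Likewise $\Sigma^j-\Sigma^{j+1}$ is a sum of at most
$2^{j_*-j}$ martingale differences, one for each block of level $j+1$. By
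\eqref{eq:block},
\[
\|\Sigma^j-\Sigma^{j+1}\|_p\le C\sqrt n\,(\iota a_1+2^{j/2}a_2).
\]
Sum over $j<j_*$, bound $\Sigma^{j_*}$ by \eqref{eq:block}, and use
$1+\iota j_*\le C\Lambda$.
\end{proof}

\section{Proofs of the Main Results}\label{app:D}

Write $k_N(x)=\KL(\delta_x\tP^N\|\delta_xP^N)$. By \eqref{eq:tri},
\eqref{eq:harnack} and convexity along an optimal coupling of $\mu$ and
$\nu$,
\begin{equation}\label{eq:reduce}
\KL(\mu\tP^N\|\nu P^N)\le(T^{-1}+2K)\W_2^2(\mu,\nu)+2\mu(k_N).
\end{equation}
Undoing the normalization $\sigma=1$ divides the first term by $\sigma^2$.

\subsection{Proof of Theorem~\ref{thm:three}}
By \eqref{eq:chain},
\begin{equation}\label{eq:k3}
k_N\le CT(\lambda^3w^2+\lambda^{2m}w^{2m+1}).
\end{equation}
Insert this in \eqref{eq:reduce}. \qed

\subsection{Proof of Theorem~\ref{thm:four}}
By \eqref{eq:reduce} and $2m+1\ge3$, it suffices to show that
\begin{equation}\label{eq:k4}
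k_N\le C\Lambda^2w^3(T+\log(2N))\lambda^4+CT\lambda^{2m}w^{2m+1}.
\end{equation}
If $N=1$ or $\kappa(x)\ge1$, this follows from \eqref{eq:k3}. Assume
$N\ge2$ and $\kappa(x)\le1$. Evaluate all weights at $x$, and put
$T'=t_{N-1}$.

\emph{Step 1: spreading the jumps.}
Let $\vartheta_*=\frac12w^{-1/2}\in[\frac\lambda2,\frac12]$. For
$1\le n\le N-2$ and $0\le t<T'$, put
\[
\vartheta_n=\vartheta_*\wedge\frac{T'-t_n}2,\qquad
\vartheta(t)=\vartheta_*\wedge(T'-t).
\]
Call $n$ active at time $t$ if $t_n\le t<t_n+\vartheta_n$. Define the
adapted processes
\[
R_t=\sum_{n\text{ active}}\Bigl(1-\frac{t-t_n}{\vartheta_n}\Bigr)\chi_n,
\qquad
U_t=\sum_{n\text{ active}}\frac{\chi_n}{\vartheta_n}.
\]
The active indices are consecutive, since $t_n+\vartheta_n$ increases with
$n$. Each of them satisfies
\[
\tfrac12\bigl(\lambda\vee\vartheta(t)\bigr)\le\vartheta_n\le\vartheta(t).
\]
So there are none if $T'-t<\lambda/2$. Otherwise their number is at most
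$1+\vartheta(t)/\lambda\le\min\{3\vartheta(t),1\}/\lambda$.

In both sums the weights are deterministic, nonnegative and nondecreasing in
$n$. They are bounded by $1$ and by $2/\vartheta(t)$, respectively.
Summation by parts and Lemma~\ref{lem:sum} give
\begin{equation}\label{eq:R}
\|R_t\|_p+\vartheta(t)\|U_t\|_p
\le C\bigl(\Lambda\lambda^2w\sqrt{\vartheta(t)}+\cR\,\vartheta(t)\bigr).
\end{equation}
In particular $\|R_t\|_p\le C$, because $\kappa\le1$.

\emph{Step 2: Girsanov's theorem.}
The process $\overline X=\widehat X-R$ is continuous on $[0,T')$ and tends
to $\widehat X_{T'-}$ as $t\uparrow T'$. It solves \eqref{SDE} from $x$ with
the additional drift
\[
v_t=U_t+h(\widehat X_t-R_t)-h(\widehat X_t).
\]
By (H1), Lemma~\ref{lem:mom} and H\"older's inequality with
$\frac12=\frac\ell p+\frac1p$,
\[
\|v_t\|_2\le\|U_t\|_p+C\varrho^\ell\|R_t\|_p .
\]
Since $\varrho^\ell\le1/\vartheta(t)$, Lemma~\ref{lem:gir} and \eqref{eq:R}
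give
\begin{align*}
\KL(\Law\widehat X_{T'-}\|\delta_xP^{N-1})
&\le C\int_0^{T'-\lambda/2}
\Bigl(\frac{\Lambda^2\lambda^4w^2}{\vartheta(t)}+\cR^2\Bigr)dt\\
&\le C\Lambda^2\lambda^4w^2\bigl(Tw^{1/2}+\log(2N)\bigr)+CT\cR^2 .
\end{align*}

\emph{Step 3: the last step.}
Compare the pair $(\widehat X_{T'-},\widehat X_T)$ with $(X_{T'},X_T)$.
Given $\cF_{T'}$, the law of $\widehat X_T$ is
$\tP(\widehat X_{T'},\cdot)$. Data processing, the chain rule and convexity
give the shifted chain rule of \cite{AC}:
\[
k_N(x)\le\KL(\Law\widehat X_{T'-}\|\delta_xP^{N-1})
+\E\,\KL\bigl(\tP(\widehat X_{T'},\cdot)\,\big\|\,
P(\widehat X_{T'-},\cdot)\bigr).
\]
By Proposition~\ref{prop:one}, Lemma~\ref{lem:mom} and \eqref{eq:jumps}, the
last term is at most
\[
C\eta^2+C\lambda^{-1}\E|\chi_{N-1}|^2
\le C\lambda^4w^2+CT\lambda^{2m}w^{2m+1}.
\]
Together with Step 2, this proves \eqref{eq:k4}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
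Second moments are bounded uniformly by Lemma~\ref{lem:mom}. By
\eqref{eq:hell}, it suffices to bound $|\E Y_N-\E X_T|$ below by
$c\lambda^2$, $c\lambda^{3/2}$ and $c\lambda$, respectively. Here
$T=N\lambda\in[T_0/2,T_0]$, and $T_0$ is chosen in (b).

(a) Here $h_\lambda=h$ and $\E Y_N=(1-\lambda+\lambda^2/2)^N$. By Taylor's
formula, $1-\lambda+\lambda^2/2\ge e^{-\lambda}(1+\lambda^3/6)$. Hence
$\E Y_N-e^{-T}\ge e^{-T}T\lambda^2/6$.

(b) Let $\psi(y)=y_2$. The first coordinate of the diffusion solves a closed
equation with nonincreasing drift. It is therefore a $1$-Lipschitz function
of its initial value. Consequently $P_t\psi(y)=e^{-t}y_2+\psi_t(y_1)$, where
\[
\psi_t(y_1)=\sqrt\lambda\int_0^te^{-(t-s)}\,
\E_y\sin\bigl(X_s^{(1)}/\sqrt\lambda\bigr)\,ds
\]
is $t$-Lipschitz. Apply the identity
$\tP^N-P^N=\sum_{n<N}\tP^n(\tP-P)P^{N-n-1}$ to $\psi$. We treat the linear
part by Lemma~\ref{lem:bias}, and $\psi_t$ by the Wasserstein bound of
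Proposition~\ref{prop:one}. Since $m\ge2$,
\begin{equation}\label{eq:low}
\E\psi(Y_N)-\E\psi(X_T)=-\sum_{n<N}e^{-(T-t_{n+1})}\,\E F_2(Y_n)
+O(T^2\lambda^{3/2}+\lambda^2).
\end{equation}
Let $W$ be a scalar Brownian motion. The definition of $F$ gives
$F_2(y)=\lambda^{5/2}G(y_1/\sqrt\lambda)$, with
\[
G(\xi)=\int_0^1\!\!\int_0^s\E\bigl[\cos(\xi+W_s)
\bigl(\cos(\xi+W_r)-\cos\xi-W_r\bigr)+\sin\xi-\sin(\xi+W_r)\bigr]dr\,ds .
\]
This is a trigonometric polynomial of degree at most two, independent of
$\lambda$. Its constant term is
\[
c_0=\frac12\int_0^1\!\!\int_0^s\bigl(e^{-(s-r)/2}-e^{-s/2}\bigr)dr\,ds>0 .
\]

For $j=1,2$, the shift $\zeta=(\pi\sqrt\lambda/j,0)$ changes the sign of
$e^{\mathrm ijy_1/\sqrt\lambda}$. By \eqref{eq:hell} and \eqref{eq:shift},
the mean of this function under $\delta_0P^n$ is $O(n^{-1/2})$ for
$1\le n\le N$. By \eqref{eq:k3}, its mean under $\delta_0\tP^n$ differs from
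this by $O(\lambda^{3/2})$. Thus
\[
\E F_2(Y_n)=\lambda^{5/2}\bigl(c_0+O((n+1)^{-1/2})\bigr),
\]
and the absolute value of \eqref{eq:low} is at least
$(c_0T/e-CT^2)\lambda^{3/2}-C\lambda^2$. Choose $T_0$ small, and then
$\lambda$ small.

(c) Here $h_\lambda(y)=2y-\frac\lambda2y^3+O(\lambda^2|y|^5)$. Substitution
in \eqref{scheme} gives
\[
\E[Y_1\mid Y_0=y]=e^{-2\lambda}y+\tfrac12\lambda^2y^3
+O\bigl(\lambda^3(1+|y|)^5\bigr).
\]
By \eqref{eq:hell} and \eqref{eq:k3},
$\E Y_n^3=\E X_{t_n}^3+O(\lambda)\ge e^{-6}-C\lambda$ for $n\le N$.
Iterating, $\E Y_N-e^{-2T}\ge\frac12e^{-8}T\lambda-C\lambda^2$. \qed

\subsection{Proof of Corollary~\ref{cor:sampling}}
We use the standard duality between hypercontractivity and entropy
contraction. Let $n_*\le n\le2n_*$ and $\alpha=\mu\tP^j$ with $j\ge0$. For
bounded measurable $\psi$, two applications of \eqref{eq:DV}, followed by
\eqref{eq:hyper}, give
\begin{align*}
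\alpha\tP^n(\psi)&\le2\alpha(k_n)+2\alpha\bigl(\log P^ne^{\psi/2}\bigr)\\
&\le2\alpha(k_n)+\tfrac12\KL(\alpha\|\pi_\beta)
+\tfrac12\log\pi_\beta\bigl((P^ne^{\psi/2})^4\bigr)\\
&\le2\alpha(k_n)+\tfrac12\KL(\alpha\|\pi_\beta)+\log\pi_\beta(e^\psi).
\end{align*}
Taking the supremum over $\psi$,
\[
\KL(\alpha\tP^n\|\pi_\beta)\le\tfrac12\KL(\alpha\|\pi_\beta)+2\alpha(k_n).
\]
Since $h$ is a gradient, (H4) holds. By \eqref{eq:k4} and
Lemma~\ref{lem:mom},
$\alpha(k_n)\le C(1+t_*)D^5\lambda^4\log^3(e/\lambda)$, uniformly in $j$.
Split the $N$ steps into $\lfloor N/n_*\rfloor$ blocks with lengths in
$[n_*,2n_*]$ and iterate. This proves the stated bound.

For KL accuracy $\varepsilon$, take $\lambda$ of order
$(\varepsilon/D^5)^{1/4}$, up to logarithms, and
$N=n_*\lceil\log_2(2+2\KL(\mu\|\pi_\beta)/\varepsilon)\rceil$. For the other
two distances, replace $\varepsilon$ by a multiple of $\varepsilon^2$. Then
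use Pinsker's inequality and Talagrand's inequality
$\W_2^2(\cdot,\pi_\beta)\le2C_{\rm LSI}^{-1}\KL(\cdot\|\pi_\beta)$, which
follows from (H5) \cite[Chapter 22]{Vi}. \qed

\begin{thebibliography}{99}
\bibitem{AC} J.~M. Altschuler and S.~Chewi. Shifted composition III: local
error framework for KL divergence. arXiv:2412.17997.
\bibitem{ATW} M.~Arnaudon, A.~Thalmaier and F.-Y. Wang. Harnack inequality
and heat kernel estimates on manifolds with curvature unbounded below.
\emph{Bull. Sci. Math.} 130 (2006).
\bibitem{BJL} J.~Blanchet, J.~Jin and H.~Liu. Exact simulation of
multivariate diffusions and bridges. arXiv:2610.11330.
\bibitem{BDMS} N.~Brosse, A.~Durmus, \'E.~Moulines and S.~Sabanis. The tamed
unadjusted Langevin algorithm. \emph{Stochastic Process. Appl.} 129 (2019).
\bibitem{CCDR} F.~Chen, S.~Chewi, C.~Daskalakis and A.~Rakhlin.
High-accuracy sampling for diffusion models and log-concave distributions.
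arXiv:2602.01338.
\bibitem{CCLZ} F.~Chen, S.~Chewi, J.~Lu and M.~S. Zhang. Sharp dimensional
analysis of midpoint methods for Langevin sampling. arXiv:2610.06308.
\bibitem{Gr} L.~Gross. Logarithmic Sobolev inequalities.
\emph{Amer. J. Math.} 97 (1975).
\bibitem{HBE} Y.~He, K.~Balasubramanian and M.~A. Erdogdu. On the
ergodicity, bias and asymptotic normality of randomized midpoint sampling
method. \emph{NeurIPS}, 2020.
\bibitem{HJK11} M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden. Strong and
weak divergence in finite time of Euler's method for stochastic differential
equations with non-globally Lipschitz continuous coefficients.
\emph{Proc. R. Soc. A} 467 (2011).
\bibitem{HJK12} M.~Hutzenthaler, A.~Jentzen and P.~E. Kloeden. Strong
convergence of an explicit numerical method for SDEs with nonglobally
Lipschitz continuous coefficients. \emph{Ann. Appl. Probab.} 22 (2012).
\bibitem{KN} S.~Kandasamy and D.~Nagaraj. The Poisson midpoint method for
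Langevin dynamics: provably efficient discretization for diffusion models.
\emph{NeurIPS}, 2024.
\bibitem{Le} K.~L\^e. A stochastic sewing lemma and applications.
\emph{Electron. J. Probab.} 25 (2020).
\bibitem{LLW} L.~Li, J.-G. Liu and Y.~Wang. Relative entropy estimate and
geometric ergodicity for implicit Langevin Monte Carlo. arXiv:2511.04041.
\bibitem{LN} I.~Lytras and A.~Ntousis. Error estimates for tamed Euler and
randomized Euler schemes for SDEs with locally Lipschitz drift with
applications to non-logconcave sampling and optimization. arXiv:2605.24937.
\bibitem{LSZ} I.~Lytras, S.~Sabanis and Y.~Zhang. kTULA: a Langevin sampling
algorithm with improved KL bounds under super-linear log-gradients.
Preprint, 2025.
\bibitem{MFWB} W.~Mou, N.~Flammarion, M.~J. Wainwright and P.~L. Bartlett.
Improved bounds for discretization of Langevin diffusions: near-optimal
rates without convexity. arXiv:1907.11331.
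\bibitem{Nu} D.~Nualart. \emph{The Malliavin Calculus and Related Topics}.
Second edition, Springer, 2006.
\bibitem{PUW} M.~Peligrad, S.~Utev and W.~B. Wu. A maximal $L_p$-inequality
for stationary sequences and its applications.
\emph{Proc. Amer. Math. Soc.} 135 (2007).
\bibitem{SZ} S.~Sabanis and Y.~Zhang. Higher order Langevin Monte Carlo
algorithm. \emph{Electron. J. Stat.} 13 (2019).
\bibitem{SL} R.~Shen and Y.~T. Lee. The randomized midpoint method for
log-concave sampling. \emph{NeurIPS}, 2019.
\bibitem{SN} R.~Srinivasan and D.~Nagaraj. Poisson midpoint method for log
concave sampling: beyond the strong error lower bounds. Preprint, 2025.
\bibitem{Vi} C.~Villani. \emph{Optimal Transport: Old and New}.
Springer, 2009.
\bibitem{Wa11} F.-Y. Wang. Harnack inequality for SDE with multiplicative
noise and extension to Neumann semigroup on nonconvex manifolds.
\emph{Ann. Probab.} 39 (2011).
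\bibitem{Wa14} F.-Y. Wang. Integration by parts formula and shift Harnack
inequality for stochastic equations. \emph{Ann. Probab.} 42 (2014).
\bibitem{WY} X.~Wang and B.~Yang. When Langevin Monte Carlo meets
randomization: non-asymptotic error bounds beyond log-concavity and gradient
Lipschitzness. Preprint, 2025.
\bibitem{YW} B.~Yang and X.~Wang. Accelerating Langevin Monte Carlo via
efficient stochastic Runge--Kutta methods beyond log-concavity.
arXiv:2605.07939.
\bibitem{Zh} M.~S. Zhang. Analysis of Langevin midpoint methods using an
anticipative Girsanov theorem. arXiv:2507.12791.
\end{thebibliography}
\end{document}
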